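# Measured Sensitivities Limit the Loss of Efficiency to K − 1 in Passive Linear-Quadratic Distribution System Management With K Communication Areas

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the game-theoretic scheme of Zhang, Shi, Zhu, Dall'Anese, and Başar, each of $K$ communication areas steers its distributed energy resources (DERs) with an exact model of its own sensitivities. We ask what happens when each area measures that model instead, while the other controllers keep reacting. The measurement is biased, and we show that the bias caps the loss of efficiency (LOE). We assume a linear network, quadratic costs, no capacity limits, and a passive sensitivity matrix, as in reactive power control with equal DER costs on a radial or meshed network. Repeated asynchronous measurement then converges to a self-consistent model whose LOE is at most $K-1$ at every operating point. This constant is sharp, whereas the LOE with exact models is unbounded already for two buses. The same model minimizes the geometric mean of the cost ratio among all area-wise linear feedback laws. For symmetric sensitivities, the bound extends to drifting networks and inexact measurements. Without passivity, we prove that almost every sensitivity matrix admits some self-consistent model within a factor $1/\sin^2(\pi/(2K))$ of Pareto efficiency.

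## I. INTRODUCTION

Voltage regulation with DERs is limited by the communication available to coordinate them [3]. To describe the regime between local and centralized control, Zhang *et al.* [1], [2] divide the buses into *communication areas* that exchange no messages with one another. In [1], each area takes gradient steps on its own cost, and the iterates approach a Nash equilibrium (NE). The relative excess of the equilibrium cost over the optimum is called the *loss of efficiency* (LOE), and is evaluated there numerically.

The gradient step requires each area to know the sensitivity of its voltages to its own injections. This matrix depends on lines outside the area, which may belong to other owners. An isolated operator would therefore be inclined to measure it, by changing an injection and recording the response. The other controllers, however, react to the experiment. The operator thus measures a *closed-loop* sensitivity, which depends on the models used by the others, and adopting it changes what they will measure next. In this paper, we ask how efficient the system is once this process has settled.

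Existing efficiency guarantees concern exact models. The closest one is due to Wang *et al.* [4]. For fully local control under a diagonal dominance condition, they bound the distance from the NE to the optimum in terms of the neglected coupling. Liu *et al.* [5] study an additive efficiency gap, with respect to a different objective, for local controllers that anticipate their own effect on the voltage. Selfish multi-area control is also treated in [6]. Sensitivities are estimated online in [7] for a central controller, and in [8] for equilibrium seeking in games.

The distinction between open-loop and closed-loop gains goes back to Bristol [9]. A model that agrees with the closed-loop response is a *consistent conjecture* [10], and is closely related to a supply function equilibrium [11]. Matrix-valued versions of this fixed point are analyzed in [12] for two-player quadratic games and in [13] for decentralized markets. Efficiency bounds for parameterized supply functions in a single market appear in [14]. The solution concept used here is therefore classical. To our knowledge, its efficiency for control areas coupled through a network has not been studied.

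All our results assume a linear network, quadratic costs, and no capacity limits. In this setting, we make the following contributions:

• For passive sensitivity matrices, we prove that the model reached by repeated measurement has LOE at most $K-1$, for every partition and operating point. No weak-coupling condition is needed. The constant is sharp for each $K\ge2$, while the LOE of the NE has no bound in terms of $K$.

• We show that the same model is the best area-wise linear feedback law in geometric mean. For reactive power control with equal costs and white disturbances, its expected excess cost is at most one disturbance variance per line joining two areas.

• For symmetric positive definite sensitivities, we bound the LOE at every time under asynchronous measurements, network drift, and measurement errors.

• We give two results without passivity. The bound $K-1$ holds for fully local reactive power control with unequal costs. For almost every sensitivity matrix, some consistent model is approximately Pareto efficient, with a factor that depends only on $K$.

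Section II sets up the problem, and Section III proves the efficiency bounds. Section IV shows that the areas reach the model to which these bounds apply. Section V treats the dynamic setting, and Section VI removes passivity. Section VII establishes sharpness on explicit test cases, and Section VIII concludes.

## II. MODELING AND PROBLEM FORMULATION

In this section, we put the game of [1] in a normal form and describe what an area measures. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $M^{\rm s}:=(M+M^T)/2$. A square matrix is *passive* if $M^{\rm s}\succ0$. Sums, transposes, inverses, and principal submatrices of passive matrices are passive.

### A. Distribution system management with communication areas

Let $N$ buses be partitioned into $K\ge2$ areas. Area-$\kappa$ controls $x_\kappa\in\mathbb R^{n_\kappa}$ and measures $z_\kappa\in\mathbb R^{m_\kappa}$. Write $n=\sum n_\kappa$ and $m=\sum m_\kappa$. Blocks of matrices always refer to this partition, and $-\kappa$ denotes all the other areas.

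Each area pays a quadratic penalty for the deviation of its measurements from their targets, and a strictly convex quadratic cost for each injection. After each variable is shifted and scaled, the game of [1] without capacity limits reads

$$z=Hx+d,\qquad U_\kappa=\tfrac12\|z_\kappa\|^2+\tfrac12\|x_\kappa\|^2, \tag{1}$$

where $d\in\mathbb R^m$ is the operating point. The minimum of $U=\sum_\kappa U_\kappa$ is

$$U^o(d)=\tfrac12d^T(I+HH^T)^{-1}d .$$

**Assumption 1.** *[Passivity] For all $\kappa$, $m_\kappa=n_\kappa$, and $H$ is passive.*

**Remark 1.** When all injections share one cost coefficient and all measurements share one weight, Assumption 1 holds in the following linearized models.

i) In reactive power control of voltage magnitudes, $H^{-1}$ is a weighted Laplacian of the radial or meshed network, with the substation row and column removed. We call this the *Laplacian case*.

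ii) Joint real and reactive power control with a common R/X ratio reduces to i). Indeed, after a rotation of each pair $(p_j,q_j)$, one coordinate has no effect on the voltages and stays at zero. Apart from its capacity limits, the 13-bus test in [1] has this form.

iii) If voltage magnitudes and negated angles are both regulated on a radial network, then $H$ is proportional to $\begin{bmatrix}R&X\\-X&R\end{bmatrix}$, where $R,X\succ0$ are the resistance and reactance matrices. This matrix is passive for arbitrary R/X ratios.

### B. Exact and measured sensitivities

A *model* is a block diagonal matrix $S=\mathrm{diag}\{S_\kappa\}\in\mathbb R^{m\times n}$. With model $S$, the update of [1] is

$$x\leftarrow x-\epsilon\,(S^Tz+x). \tag{2}$$

Its stationary points obey the area-wise feedback law

$$x_\kappa=-S_\kappa^Tz_\kappa . \tag{3}$$

We call $S$ *admissible* if $I+S^TH$ is invertible. Then (1) and (3) have a unique solution, with area costs $U^S_\kappa(d)$ and total cost $U^S(d)$. For $d\ne0$, define

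$$\mathrm{LOE}(S,d):=\frac{U^S(d)-U^o(d)}{U^o(d)} .$$

The *exact model* $\tilde H=\mathrm{diag}\{H_{\kappa,\kappa}\}$ yields the NE and the LOE of [1].

Suppose that area-$\kappa$ changes $x_\kappa$ and waits until the other areas again satisfy (3). Eliminating $x_{-\kappa}$ shows that it observes the sensitivity

$$F_\kappa(S)=H_{\kappa,\kappa}-H_{\kappa,-\kappa}\big(I+S_{-\kappa}^TH_{-\kappa,-\kappa}\big)^{-1}S_{-\kappa}^TH_{-\kappa,\kappa}. \tag{4}$$

This experiment uses only signals of area-$\kappa$. Write $F=\mathrm{diag}\{F_\kappa\}$. An admissible model is *consistent* if the inverses in (4) exist and $F(S)=S$.

Given the laws of the others, the optimality condition of area-$\kappa$ is $F_\kappa(S)^Tz_\kappa+x_\kappa=0$. Consistency thus means that no area can gain by abandoning (3) at any operating point.

**Remark 2.** If $H$ and $S$ are passive, then $I+S^TH=S^T(S^{-T}+H)$ is invertible, and likewise the inverses in (4) exist. If both are also symmetric, $SH$ has positive eigenvalues, and (2) converges for $0<\epsilon<2/(1+\|S\|\|H\|)$. In the nonsymmetric case, each area can premultiply its step by $S_\kappa^{-T}$. The iteration matrix becomes $I-\epsilon(H+S^{-T})$, a contraction for small $\epsilon$. Both statements remain true when one area holds its injection fixed. All costs below refer to these steady states.

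## III. EFFICIENCY OF CONSISTENT MODELS

In this section, we bound the LOE of passive consistent models. We first check that they exist. Under Assumption 1, let

$$L:=H^{-1},\qquad h:=1/\lambda_{\min}(L^{\rm s}).$$

A matrix whose symmetric part is at least $I/h$ has an inverse of norm at most $h$. In particular, $\|H\|\le h$.

**Proposition 1.** *[Existence] Under Assumption 1, $F$ maps passive models to passive models of norm at most $h$, and a passive consistent model exists.*

**Proof.** Fix $\kappa$. Let $\hat S$ be $S$ with its $\kappa$-th block set to zero, and let $E$ embed the coordinates of area-$\kappa$ in $\mathbb R^n$. The increments in the experiment satisfy $Lz=Ex_\kappa-\hat S^Tz$. Hence

$$F_\kappa(S)=E^T\hat GE,\qquad \hat G:=(L+\hat S^T)^{-1}, \tag{5}$$

and

$$\hat G^{\rm s}=\hat G^T(L+\hat S)^{\rm s}\hat G=\hat G(L+\hat S)^{\rm s}\hat G^T. \tag{6}$$

Thus $F_\kappa(S)$ is passive and has norm at most $h$. If $\|S\|\le h$, then (6) also gives $F_\kappa(S)^{\rm s}\succeq cI$ with $c=h^{-1}(\|L\|+h)^{-2}$. Brouwer's theorem now applies to the compact convex set of models with $S^{\rm s}\succeq cI$ and $\|S\|\le h$. ∎

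### A. The interaction matrix

For any $H$ and any admissible $S$, put $D_1=(I+SS^T)^{1/2}$ and $D_2=(I+S^TS)^{1/2}$, and define

$$A=\begin{bmatrix}S\\I\end{bmatrix}D_2^{-1},\qquad B=\begin{bmatrix}I\\-S^T\end{bmatrix}D_1^{-1},\qquad T=D_1^{-1}(H-S)(I+S^TH)^{-1}D_2 . \tag{7}$$

The matrix $[A\ B]$ is orthogonal and does not mix areas. Hence a state $w=(z,x)=Aa+Bb$ has $2U_\kappa=\|a_\kappa\|^2+\|b_\kappa\|^2$, where

$$a=D_2^{-1}(S^Tz+x),\qquad b=D_1^{-1}(z-Sx). \tag{8}$$

By (8), the space of feasible increments and its orthogonal complement are

$$W=\{(Hx,x)\}=\{Aa+BTa\},\qquad W^\perp=\{(y,-H^Ty)\}=\{Bb-AT^Tb\}. \tag{9}$$

We call $T$ the *interaction matrix*. It encodes both efficiency and consistency.

**Lemma 1.** *Let $S$ be admissible.*

*i) There is a square matrix $\Gamma$ with $\Gamma^T\Gamma=(I+HH^T)^{-1}$ such that*

$$2U^o(d)=\|\Gamma d\|^2,\qquad 2\big(U^S(d)-U^o(d)\big)=\|T^T\Gamma d\|^2 .$$

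*In particular, $\max_d\mathrm{LOE}(S,d)=\|T\|^2$.*

*ii) $S$ is consistent if and only if all diagonal blocks of $T$ vanish.*

**Proof.** The state selected by (3) is $Bb$ with $b=D_1(I+HS^T)^{-1}d$, and the feasible states form $Bb+W$. Thus $2U^S=\|b\|^2$ and

$$2U^o=\min_a\big(\|a\|^2+\|b+Ta\|^2\big)=b^T(I+TT^T)^{-1}b.$$

Setting $\Gamma d=(I+TT^T)^{-1/2}b$ gives i).

For an increment in $W$, (8) shows that the areas other than $\kappa$ obey (3) exactly when $a_{-\kappa}=0$. It also shows that $z_\kappa=S_\kappa x_\kappa$ exactly when $(Ta)_\kappa=0$. This gives ii), provided that $T_{\kappa,\kappa}=0$ forces the inverse in (4) to exist.

To check this, extend a null vector $x_{-\kappa}$ of $I+S_{-\kappa}^TH_{-\kappa,-\kappa}$ by $x_\kappa=0$. The resulting increment has $a_{-\kappa}=0$, so $z_\kappa=S_\kappa x_\kappa=0$. Then $a=0$, and hence $x=0$. ∎

### B. Worst-case and expected loss

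We need an elementary norm bound.

**Lemma 2.** *Let $Y$ be a $K\times K$ block matrix with zero diagonal blocks. If every block column has norm at most one, or every block row does, then $\|Y\|^2\le K-1$.*

**Proof.** By transposition, it suffices to treat columns. The Cauchy–Schwarz inequality gives

$$\|Ya\|^2=\sum_\lambda\Big\|\sum_{\kappa\ne\lambda}Y_{\lambda,\kappa}a_\kappa\Big\|^2\le(K-1)\sum_\kappa\sum_\lambda\|Y_{\lambda,\kappa}a_\kappa\|^2\le(K-1)\|a\|^2.\quad∎$$

The next lemma is the key step. It is an energy balance for the form $z^Tx$: when one area probes a passive network, the others cannot absorb more than it supplies. Define the block diagonal matrices

$$P=2D_2^{-1}S^{\rm s}D_2^{-1},\qquad Q=2D_1^{-1}S^{\rm s}D_1^{-1}.$$

**Lemma 3.** *Under Assumption 1, let $S$ be passive and consistent. Then every block column of $Y_+:=Q^{1/2}TP^{-1/2}$ and every block row of $Y_-:=Q^{-1/2}TP^{1/2}$ has norm at most one.*

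**Proof.** For $w=(z,x)$, let $J(w)=2z^Tx$. This form is a sum over areas. By (9) and Assumption 1, it is nonnegative on $W$ and nonpositive on $W^\perp$. Moreover, $J(Aa)=a^TPa$ and $J(Bb)=-b^TQb$, with $P,Q\succ0$.

Let $a$ be supported on area-$\kappa$. By Lemma 1, $Ta$ vanishes on that area. The vectors $Aa$ and $BTa$ are therefore supported on disjoint sets of areas, and

$$0\le J(Aa+BTa)=\|P^{1/2}a\|^2-\|Q^{1/2}Ta\|^2 .$$

This is the claim for $Y_+$. Similarly, for $b$ supported on area-$\kappa$,

$$0\ge J(Bb-AT^Tb)=-\|Q^{1/2}b\|^2+\|P^{1/2}T^Tb\|^2,$$

which is the claim for $Y_-$. ∎

To measure the size of the interfaces between areas, let

$$r:=\tfrac12\sum_\kappa\big(\operatorname{rank}H_{-\kappa,\kappa}+\operatorname{rank}H_{\kappa,-\kappa}\big)\le n .$$

**Theorem 1.** *[Loss of Efficiency] Under Assumption 1, let $S$ be passive and consistent. Then*

$$\mathrm{LOE}(S,d)\le K-1\qquad\text{for all } d\neq0. \tag{10}$$

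*If $d$ is random with $\mathbb E[dd^T]\preceq\sigma^2(I+HH^T)$, then*

$$\mathbb E\big[U^S(d)-U^o(d)\big]\le\sigma^2r/2. \tag{11}$$

*If $d$ is centered Gaussian with covariance $\sigma^2(I+HH^T)$, $\sigma>0$, then $\mathbb E[\mathrm{LOE}(S,d)]\le r/n\le1$.*

**Proof.** We have

$$Y_-^TY_+=P^{1/2}\,T^TT\,P^{-1/2}. \tag{12}$$

Hence $\|T\|^2$ is the spectral radius of $Y_-^TY_+$. By Lemmas 2 and 3, it is at most $\|Y_-\|\|Y_+\|\le K-1$. Lemma 1 gives (10).

Next, take $x$ supported on area-$\kappa$ with $H_{-\kappa,\kappa}x_\kappa=0$. The increment $(Hx,x)=Aa+BTa$ is supported on that area, and so are $a$ and $Ta$. Since $T_{\kappa,\kappa}=0$, we get $Ta=0$. The map $x\mapsto a$ is injective, so the $\kappa$-th block column of $T$ has rank at most $\operatorname{rank}H_{-\kappa,\kappa}$. The same argument in $W^\perp$ bounds the rank of the $\kappa$-th block row by $\operatorname{rank}H_{\kappa,-\kappa}$.

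A matrix of norm at most one has squared Frobenius norm at most its rank. Taking traces in (12) and using Lemma 3 therefore yields

$$\|T\|_F^2\le\tfrac12\big(\|Y_+\|_F^2+\|Y_-\|_F^2\big)\le r .$$

Finally, $g=\Gamma d$ satisfies $\mathbb E[gg^T]\preceq\sigma^2I$, which gives (11). In the Gaussian case, $g/\|g\|$ is uniform on the sphere, so $\mathbb E[\mathrm{LOE}]=\|T\|_F^2/n$. ∎

The covariance condition has a direct meaning. It holds for $d=H\ell+\omega$, where the load fluctuations $\ell$ and the set-point offsets $\omega$ are centered, uncorrelated with each other, and have covariances at most $\sigma^2I$. Theorem 1 then puts a price on each missing communication link.

**Corollary 1.** *[Value of Communication Links] In the Laplacian case, let $N_{\rm tie}$ lines join buses of different areas. If $S$ is passive and consistent and $\mathbb E[dd^T]\preceq\sigma^2(I+HH^T)$, then*

$$\mathbb E\big[U^S(d)-U^o(d)\big]\le\sigma^2N_{\rm tie}.$$

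**Proof.** From $LH=I$, we have $L_{-\kappa,\kappa}H_{\kappa,\kappa}=-L_{-\kappa,-\kappa}H_{-\kappa,\kappa}$. The principal submatrices are invertible, so $H_{-\kappa,\kappa}$ and $L_{-\kappa,\kappa}$ have the same rank. That rank is at most the number of lines from area-$\kappa$ to other areas. Since $H$ is symmetric, $r\le2N_{\rm tie}$. ∎

For connected areas on a radial feeder, $N_{\rm tie}\le K-1$. Under the Gaussian model of Theorem 1, the mean LOE is then at most $2(K-1)/N$, whatever the line reactances.

### C. Optimality among area-wise feedback laws

By Lemma 1, the generalized eigenvalues of the quadratic form $U^S$ relative to $U^o$ are the eigenvalues of $I+TT^T$. Their product is

$$\Psi(S):=\det(I+T^TT).$$

Thus $\Psi(S)^{1/m}$ is the geometric mean of the cost ratio $U^S/U^o$ over its principal directions.

Let $\bar W$ be any orthonormal basis matrix of $W$. One choice is $(A+BT)(I+T^TT)^{-1/2}$, so $\Psi(S)=\det(A^T\bar W)^{-2}$. More generally, for block diagonal $\Delta\in\mathbb R^{m\times n}$, the matrix $A_\Delta=(A+B\Delta)(I+\Delta^T\Delta)^{-1/2}$ has orthonormal columns, and

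$$\det(A_\Delta^T\bar W)^2=\frac1{\Psi(S)}\cdot\frac{\det(I+\Delta^TT)^2}{\det(I+\Delta^T\Delta)}. \tag{13}$$

**Theorem 2.** *[Optimality in Geometric Mean] Under Assumption 1, a passive consistent model $S$ satisfies $\Psi(S)\le\Psi(S')$ for every admissible model $S'$, including the exact model $\tilde H$.*

**Proof.** We first show that every block diagonal $\Delta$ satisfies

$$\det(I+\Delta^TT)^2\le\det(I+\Delta^T\Delta). \tag{14}$$

For complex $\zeta$, let $T(\zeta)=Q^\zeta TP^{-\zeta}$ and

$$f(\zeta)=\det\big(I+\Delta^TT(\zeta)\big)=\det\big(I+T(\zeta)\Delta^T\big).$$

The function $f$ is entire, and it is bounded on the strip $|\mathrm{Re}\,\zeta|\le1/2$. On the lines $\mathrm{Re}\,\zeta=\pm1/2$, the matrix $T(\zeta)$ equals $Y_\pm$ up to block diagonal unitary factors.

On the right line, Lemma 3 and $T_{\kappa,\kappa}=0$ show that the $\kappa$-th block column of $I+T(\zeta)\Delta^T$ has Gram matrix at most $I+\Delta_\kappa\Delta_\kappa^T$. By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Hence $|f(\zeta)|^2\le\det(I+\Delta^T\Delta)$ on this line. On the left line, the block rows of $I+\Delta^TT(\zeta)$ give the same bound. Hadamard's three-lines theorem extends the bound to $\zeta=0$, proving (14).

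Now let $A'$ be the matrix in (7) for $S'$. If $I+S^TS'$ is invertible, then $A'$ has the same range as $A_\Delta$ for the block diagonal matrix $\Delta=B^TA'(A^TA')^{-1}$. Thus (13) and (14) give $\Psi(S')\ge\Psi(S)$. Such models $S'$ are dense, and $\Psi$ is continuous on admissible models. ∎

For scalar areas, this statement is related to the fractional log-concavity of determinantal generating polynomials [15].

**Remark 3.** The bound (10) is a price of self-interest. A regulator able to impose the droop law $S=I$ would obtain $T=(H-I)(I+H)^{-1}$, and hence $\mathrm{LOE}<1$ under Assumption 1. In general, however, the owners would gain by deviating from that law. It can also lose efficiency when the areas are decoupled, whereas a consistent model then loses nothing.

## IV. ASYNCHRONOUS CALIBRATION ALGORITHM

In this section, we show that the areas reach the model of Section III without exchanging messages. Time slots now index measurements, between which the injections settle. Area-$\kappa$ *recalibrates* in a set of slots $\mathcal T_\kappa$:

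$$S_\kappa^{(t+1)}=\begin{cases}F_\kappa(S^{(t)}),&t\in\mathcal T_\kappa,\\ S_\kappa^{(t)},&t\notin\mathcal T_\kappa.\end{cases} \tag{15}$$

**Assumption 2.** *[Bounded Delay] Every $\tau$ consecutive slots contain an element of each $\mathcal T_\kappa$.*

The following proof is an explicit form of the contraction principle of Earle and Hamilton [16].

**Theorem 3.** *[Convergence] Under Assumption 1, the passive consistent model $S^*$ is unique. If Assumption 2 also holds and $S^{(0)}$ is passive with $\|S^{(0)}\|\le h$, for example $S^{(0)}=\tilde H$, then there is a constant $C$ such that (15) satisfies*

$$\|S^{(t)}-S^*\|\le Cq^{\lfloor t/\tau\rfloor},\qquad q=\frac{h^2}{1+h^2}.$$

**Proof.** For passive $S$, define $|V|_S=\|(S^{\rm s})^{-1/2}V(S^{\rm s})^{-1/2}\|$. For block diagonal $S$ and $V$, this is the maximum of the corresponding norms of the blocks.

By (5), the derivative of $F_\kappa$ in a block diagonal direction $V$ is $\dot F_\kappa=-E^T\hat G\hat V^T\hat GE$, where $\hat V$ is $V$ with its $\kappa$-th block set to zero. If $\|S\|\le h$, then $\hat S^{\rm s}\preceq hI\preceq h^2L^{\rm s}$, and hence $\hat S^{\rm s}\preceq q(L+\hat S)^{\rm s}$. Using both identities in (6), we obtain

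$$\begin{aligned}|u^T\dot F_\kappa v|&\le|V|_S\,\|(\hat S^{\rm s})^{1/2}\hat G^TEu\|\,\|(\hat S^{\rm s})^{1/2}\hat GEv\|\\&\le q\,|V|_S\,(u^TF_\kappa^{\rm s}u)^{1/2}(v^TF_\kappa^{\rm s}v)^{1/2}.\end{aligned}$$

That is,

$$|\dot F_\kappa|_{F_\kappa(S)}\le q\,|V|_S. \tag{16}$$

Let $S^*$ be a model given by Proposition 1. Run (15) from $S^*+\theta(S^{(0)}-S^*)$, $\theta\in[0,1]$, and let $V^{(t)}$ be the derivative of the $t$-th iterate with respect to $\theta$. All iterates are passive with norm at most $h$.

By (16), the norm $|V^{(t)}|$, taken at the current iterate, never increases. By Assumption 2, it contracts by $q$ every $\tau$ slots. Its initial value is bounded uniformly in $\theta$, and $\|V\|\le h|V|_S$. Integration over $\theta$ proves the rate. Every passive consistent model has norm at most $h$, so taking it as $S^{(0)}$ proves uniqueness. ∎

If $H$ is symmetric, (5) preserves symmetry. Then $S^*$ is symmetric, and by Remark 2 the update (2) can be used unchanged.

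## V. DYNAMIC CALIBRATION ALGORITHM

The rate in Theorem 3 is slow when $h$ is large, and measurements are never exact. For symmetric $H$, we now show that approximate consistency suffices and can be reached quickly. Each area can check its own part of the following condition.

**Lemma 4.** *[Local Certificate] Let $H$ and $S$ be symmetric positive definite, and let $\beta\ge1$. If $\beta^{-1}S_\kappa\preceq F_\kappa(S)\preceq\beta S_\kappa$ for all $\kappa$, then $1+\mathrm{LOE}(S,d)\le\beta K$ for all $d\ne0$.*

**Proof.** For any invertible $H$ and admissible $S$, let $G=(H^{-1}+S^T)^{-1}$. Substituting $H(I+S^TH)^{-1}=G$ and $(I+S^TH)^{-1}=I-S^TG$ into (7) gives

$$T=D_1GD_2-S. \tag{17}$$

Here $D_1=D_2=D:=(I+S^2)^{1/2}$ and $0\preceq G\preceq S^{-1}$. Therefore

$$T+S=DGD\succeq0,\qquad S^{-1}-T=D(S^{-1}-G)D\succeq0 .$$

By (5) and the Schur complement formula, $G_{\kappa,\kappa}=(S_\kappa+F_\kappa^{-1})^{-1}$. The hypothesis thus gives

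$$G_{\kappa,\kappa}\preceq\beta S_\kappa D_\kappa^{-2},\qquad S_\kappa^{-1}-G_{\kappa,\kappa}\preceq\beta S_\kappa^{-1}(S_\kappa^2+\beta I)^{-1}\preceq\beta S_\kappa^{-1}D_\kappa^{-2}.$$

A positive semidefinite matrix is at most $K$ times its block diagonal part. With $k=\beta K-1$, we conclude that

$$-S\preceq T\preceq kS,\qquad -S^{-1}\preceq-T\preceq kS^{-1}.$$

A symmetric $Y$ with spectrum in $[-1,k]$ satisfies $Y^2\preceq kI+(k-1)Y$. Applying this to $S^{-1/2}TS^{-1/2}$ and to $-S^{1/2}TS^{1/2}$ yields

$$TS^{-1}T\preceq kS+(k-1)T,\qquad TST\preceq kS^{-1}-(k-1)T .$$

Their sum is $T(S+S^{-1})T\preceq k(S+S^{-1})$. Evaluating it on eigenvectors of $T$ gives $\|T\|^2\le k$. ∎

For symmetric positive definite matrices, let $\delta(M,M')$ be the least $u\ge0$ with $e^{-u}M\preceq M'\preceq e^uM$. This is Thompson's metric, which is complete [17]. Let $F^{(t)}$ denote the map (4) for a time-varying matrix $H^{(t)}$.

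**Assumption 3.** *[Bounded Drift and Mismatch] Each $H^{(t)}$ is symmetric, with $\chi^{-1}I\preceq H^{(t)}\preceq\chi I$ and $\delta(H^{(t+1)},H^{(t)})\le\nu_1$. In a slot $t\in\mathcal T_\kappa$, area-$\kappa$ obtains a symmetric positive definite estimate $\check F^{(t)}_\kappa$ with $\delta\big(\check F_\kappa^{(t)},F_\kappa^{(t)}(S^{(t)})\big)\le\nu_2$.*

Fix $\alpha\in(0,1)$, and replace the first line of (15) by the damped update

$$S_\kappa^{(t+1)}=\big(\check F_\kappa^{(t)}\big)^{1-\alpha}. \tag{18}$$

**Theorem 4.** *[Dynamic Efficiency] Under Assumptions 2 and 3, let $S^{(0)}$ be symmetric with $\chi^{-1}I\preceq S^{(0)}\preceq\chi I$. Under (18), the LOE of $S^{(t)}$ on $H^{(t)}$ satisfies, at every operating point,*

$$\log\frac{1+\mathrm{LOE}}K\le\Big[\alpha+4(1-\alpha)^{\lfloor t/\tau\rfloor}\Big]\log\chi+\frac{2(\tau\nu_1+\nu_2)}\alpha .$$

**Proof.** Two-sided bounds with factor $e^u$ are preserved by inversion, addition, and passage to principal submatrices. Hence (5) gives

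$$\delta\big(F^{(t)}(S),F^{(t')}(S')\big)\le\max\big\{\delta(H^{(t)},H^{(t')}),\,\delta(S,S')\big\}. \tag{19}$$

It also gives $L_{\kappa,\kappa}^{-1}\preceq F_\kappa(S)\preceq H_{\kappa,\kappa}$, so $\delta(F^{(t)}(S),I)\le\log\chi$.

The power $1-\alpha$ is operator monotone, and therefore contracts $\delta$ by the factor $1-\alpha$. Thus $S\mapsto F^{(t)}(S)^{1-\alpha}$ has a unique fixed point $\bar S^{(t)}$ among symmetric positive definite models. By (19) and the bound on $F^{(t)}$,

$$\delta(\bar S^{(t+1)},\bar S^{(t)})\le\nu_1,\qquad\delta\big(\bar S^{(t)},F^{(t)}(\bar S^{(t)})\big)\le\alpha\log\chi .$$

Let $e_t=\delta(S^{(t)},\bar S^{(t)})$, so that $e_0\le2\log\chi$. A block last updated in slot $s\in[t-\tau,t-1]$ has error at most $(1-\alpha)(e_s+\nu_2)+\tau\nu_1$ at time $t$. If a block has not yet been updated, then $t<\tau$ and its error is at most $e_0+\tau\nu_1$. Induction on $t$ gives

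$$e_t\le2(1-\alpha)^{\lfloor t/\tau\rfloor}\log\chi+(\tau\nu_1+\nu_2)/\alpha .$$

By (19) and the triangle inequality, $\delta(S^{(t)},F^{(t)}(S^{(t)}))\le2e_t+\alpha\log\chi$. Lemma 4 completes the proof. ∎

Without drift or mismatch, $1+\mathrm{LOE}\le\chi^{2\alpha}K$ after $\tau\lceil\alpha^{-1}\log(4/\alpha)\rceil$ slots. For large $\chi$, the bound $K$ is thus reached within any fixed factor greater than one after $O(\tau\log\chi\,\log\log\chi)$ slots.

## VI. EFFICIENCY WITHOUT PASSIVITY

Unequal costs rescale the columns of $H$ and can destroy passivity. For fully local reactive power control, a maximum principle takes its place.

**Proposition 2.** *[Unequal Costs] Let every area be a single bus, so that $K=N$. Let $H=L_0^{-1}\Lambda$, where $L_0$ is a reduced weighted Laplacian of a connected network and $\Lambda$ is any positive diagonal matrix. Then there is a unique consistent model $S$ with positive diagonal entries, and $\mathrm{LOE}(S,d)\le K-1$ for all $d\ne0$. Under Assumption 2, the update (15) converges to it from $\tilde H$.*

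**Proof.** For scalar areas, (4) and $\tilde H$ are unchanged by a diagonal similarity of $H$. Since $\Lambda^{1/2}H\Lambda^{-1/2}$ is symmetric positive definite, Proposition 1 and Theorem 3 give existence, uniqueness, and convergence.

Write $S=\mathrm{diag}\{s_i\}$. The matrix $L=\Lambda^{-1}L_0$ has nonpositive off-diagonal entries and nonnegative row sums. Hence $G=(L+S)^{-1}$ is entrywise nonnegative, and $\sum_jG_{ij}s_j\le1$.

For $i\ne j$, the $(i,j)$ entry of $(L+S)G=I$ gives $(L_{ii}+s_i)G_{ij}\le L_{ii}\max_kG_{kj}$. Thus column $j$ is largest on the diagonal, where consistency gives $G_{jj}=s_j/(1+s_j^2)$. By (17),

$$\sum_{j\ne i}T_{ij}^2=(1+s_i^2)\sum_{j\ne i}(1+s_j^2)G_{ij}^2\le(1+s_i^2)\sum_{j\ne i}G_{ij}s_j\le(1+s_i^2)(1-G_{ii}s_i)=1 .$$

Lemmas 1 and 2 complete the proof. ∎

We now allow any rectangular $H$, as arises with line flow measurements, mixed R/X ratios, or arbitrary quadratic costs. Theorem 2 suggests selecting a model that minimizes $\Psi$. This selection borrows the maximal-volume idea from matrix approximation [18].

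**Theorem 5.** *[Approximate Pareto Efficiency] Fix the block sizes. For Lebesgue-almost every $H\in\mathbb R^{m\times n}$, there is a consistent model $S$ with the following property. If $d\ne0$ and some injection $x$ achieves $U_\kappa(x)\le\theta\,U_\kappa^S(d)$ for all $\kappa$, then*

$$\theta\ge\sin^2\frac{\pi}{2K}\ge\frac1{K^2}.$$

**Proof.** **Selection:** Let $\mathcal A$ be the compact set of $(m+n)\times n$ matrices with orthonormal columns whose top and bottom parts are block diagonal. Call an $n$-dimensional subspace $W$ *regular* if some maximizer of $|\det(A^T\bar W)|$ over $A\in\mathcal A$ has an invertible bottom part. The regular subspaces form a $\sigma$-compact set, which is therefore measurable.

Fix $W$ and a maximizer $A$. Let $O$ apply an independent Haar-distributed orthogonal matrix to each pair $(z_\kappa,x_\kappa)$. Then $OA$ is a maximizer for $OW$, and its bottom part is almost surely invertible. Since $O$ preserves the uniform measure on subspaces, Fubini's theorem shows that almost every $W$ is regular. That measure has a positive density in the chart $H\mapsto\{(Hx,x)\}$. Hence the subspace in (9) is regular for almost every $H$.

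For such $H$, a maximizer has the same range as $\begin{bmatrix}S\\I\end{bmatrix}$ for some model $S$. The maximum is positive, as the zero model shows, so $S$ is admissible. Every $A_\Delta$ belongs to $\mathcal A$, so (13) implies (14). Expanding (14) at $\Delta=0$ gives $\operatorname{tr}(\Delta^TT)=0$ for all block diagonal $\Delta$. By Lemma 1, $S$ is consistent.

**Efficiency:** We may assume that $\theta=\sin^2\phi$ with $0\le\phi<\pi/2$. Write the state under $S$ as $Bb$, where $b\ne0$, and the competing state as $Aa+B(b+Ta)$. Then

$$\|a_\kappa\|^2+\|(b+Ta)_\kappa\|^2\le\sin^2\phi\,\|b_\kappa\|^2\quad\text{for all }\kappa,$$

and in particular $a\ne0$. The Cauchy–Schwarz inequality gives

$$\cos\phi\,\|a_\kappa\|+\sin\phi\,\|(b+Ta)_\kappa\|\le\sin\phi\,\|b_\kappa\| .$$

By the triangle inequality, $\cos\phi\,\|a_\kappa\|\le\sin\phi\,\|(Ta)_\kappa\|$. Thus $\phi>0$. Set $\Delta_\kappa=0$ when $a_\kappa=0$, and otherwise

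$$\Delta_\kappa^T=-\cot\phi\;\frac{a_\kappa(Ta)_\kappa^T}{\|(Ta)_\kappa\|^2}.$$

Each block has rank and norm at most one, and $(I+\tan\phi\,\Delta^TT)a=0$.

The polynomial $p(t)=\det(I+t\Delta^TT)$ has degree at most $K$, and (14) gives $p(t)^2\le(1+t^2)^K$. Therefore $f(\psi)=\cos^K\!\psi\;p(\tan\psi)$ is a real trigonometric polynomial of degree at most $K$, with $|f|\le1$, $f(0)=1$, and $f(\phi)=0$.

The Bernstein–Szegő inequality [19, Sec. 5.1] states that every real trigonometric polynomial of degree at most $K$ with $|f|\le1$ satisfies $f'^2+K^2f^2\le K^2$. Thus $\arccos f$ is $K$-Lipschitz, and $K\phi\ge\pi/2$. ∎

Theorem 5 is an existence result. We do not claim that (15) finds this model, or that (2) is stable with it.

## VII. TEST CASES

In this section, we evaluate both models in closed form on a line feeder with $K$ buses, each forming its own area. The first line has normalized reactance $\rho>0$ and the others have $\rho_0>0$, so that

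$$H_{ij}=\rho+\rho_0(\min\{i,j\}-1). \tag{20}$$

Small $\rho_0$ describes neighboring DERs behind a common transformer.

### A. Sharpness

**Proposition 3.** *[Exact Versus Measured Models] Fix $K\ge2$ and $\rho>0$, and let $s>0$ solve $(K-1)s^2+s/\rho=1$. For the feeder (20),*

$$\liminf_{\rho_0\to0}\,\max_d\mathrm{LOE}(\tilde H,d)\ge\rho^2,\qquad\lim_{\rho_0\to0}\,\max_d\mathrm{LOE}(S^*,d)=(K-1)\Big(1-\frac s\rho\Big).$$

*Since $s\le1$, letting $\rho\to\infty$ shows that the LOE of the NE is unbounded and that (10) is sharp.*

**Proof.** The limit of $H$ is $H^0=\rho\mathbf 1\mathbf 1^T$. Formulas (4) and (7) are continuous at $H^0$ and any nonnegative diagonal model. For $S=sI$, the matrix $T$ is symmetric, with eigenvalue $-s$ on $\mathbf 1^\perp$ and eigenvalue $(K\rho-s)/(1+K\rho s)$ on $\mathbf 1$. This holds for any $s>0$. Since $\tilde H\to\rho I$, the first claim follows.

The models $S^*$ stay bounded, because $0<S^*_\kappa\le H_{\kappa,\kappa}$. By (4), any limit point $\mathrm{diag}\{s_i\}$ satisfies

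$$s_i\Big(\rho^{-1}+\sum_{k\ne i}s_k\Big)=1\quad\text{for all }i.$$

Subtracting two of these equations gives $(s_i-s_j)(\rho^{-1}+\sum_{k\ne i,j}s_k)=0$. Thus every $s_i$ equals the number $s$ in the statement. The eigenvalue on $\mathbf 1$ is then $(K-1)s$, and $\|T\|^2=(K-1)^2s^2=(K-1)(1-s/\rho)$. ∎

For small $\rho_0$, these instances satisfy the strong monotonicity assumption of [1], since $I+\tilde H^TH\to I+\rho^2\mathbf 1\mathbf 1^T$.

The mechanism is visible for $K=2$ and $d=(1,-1)$ in the limit. With exact models, the two areas inject $\mp\rho$. These injections cancel, and each area pays $1+\rho^2$ times what it would pay if both did nothing. An area that measures its sensitivity sees its neighbor undoing its action, and backs off.

Table I evaluates the limiting formulas for $K=2$. Measured models have LOE $s^2$ at every operating point, so $\|T\|_F^2\to2$ as $\rho\to\infty$, and the constant in Corollary 1 is also sharp. The table further shows that measurement does not improve every operating point: the exact model is better for $d=(1,1)$.

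TABLE I
LOSS OF EFFICIENCY FOR TWO AREAS AS $\rho_0\to0$.

| $\rho$ | Exact, $d=(1,-1)$ | Exact, $d=(1,1)$ | Measured, any $d\neq0$ |
|---|---|---|---|
| 1 | 1 | 0.111 | 0.382 |
| 10 | 100 | $2.5\times10^{-3}$ | 0.905 |
| 100 | $10^4$ | $2.5\times10^{-5}$ | 0.990 |

### B. Capacity limits

If capacity limits are present and the steady state of $S^*$ respects them, then (10) remains valid, because limits can only raise the optimal cost. Binding limits, however, can invalidate it.

To see this, take (20) with $N$ buses and two areas, $\{1\}$ and $\{2,\dots,N\}$. Give the second area zero capacity, and let $d=(0,1,\dots,1)$. With any positive model, bus-1 injects nothing, and the total cost is $(N-1)/2$. As $\rho\to\infty$, the optimal cost tends to $(N-1)/(2N)$. The LOE thus tends to $N-1$, although $K=2$.

## VIII. CONCLUDING REMARKS

We have studied communication areas that measure their sensitivities while the other controllers are running. For passive linear networks with quadratic costs and no capacity limits, this reduces the worst-case LOE from infinity to exactly $K-1$. It also leads the self-interested areas to the area-wise linear law that is best in geometric mean. Two questions remain open: what guarantee in terms of the number of buses holds when limits bind, and whether the quadratic dependence on $K$ in Theorem 5 can be made linear.
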